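# Ask Everything at Once: Sharp Finite-Confidence Headroom for Active Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who must certify a decision can choose each query after seeing the earlier answers, or submit all queries at once. We determine the largest possible cost of the second option in the Gaussian linear model with a finite query library and a parameter ball. Suppose the decision differences span $\ell$ dimensions and the one-shot design may enlarge the tolerance by a fixed factor greater than two. Then the largest ratio of the two minimax sample sizes has exact order

$$\frac{\ell+\log(1/\delta)}{\log\bigl(2+\log(1/\delta)/\ell\bigr)}.$$

The library size, the latent dimension and the noise level do not enter. The law fails for every tolerance factor below two. For a decision with two answers, no enlargement is needed and the ratio has order $\log(1/\delta)/\log\log(1/\delta)$. The worst-case value of feedback therefore grows without bound with the required confidence, even for a single comparison. In the extremal instances, the learner gains by measuring the size of coordinates that cannot change the decision.

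## 1 Introduction

Many measurements must be ordered before any result is known. A survey is fielded once, and a batch of ratings is commissioned under a single contract. A planner in this position needs to know how many extra measurements the lack of feedback can cost.

We study this in the model of Anonymous (2027). Queries observe linear functionals of a parameter in a Euclidean ball, and the decision depends on that parameter only through a subspace $\mathcal L$. That paper measures the benefit of adaptive allocation by the *headroom*, a ratio of characteristic times between one and the library size $K$. Headroom compares with round robin, at one parameter, as $\delta\downarrow0$. It does not account for the cost of separating $\mathcal L$ from the observable nuisance coordinates that remain in the paper's quotient. There may be far more of these than any budget can cover.

We ask whether the value of feedback is, like regret, controlled by the decision subspace alone. At a given confidence level, how much larger can the best one-shot design be than the best sequential procedure, over all libraries and all nuisance dimensions?

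The closest result is that of Maiti et al. (2026), who take the queries and answers to be the same set in $\mathbb R^d$ and leave the parameter unconstrained. They determine the fixed-design rate and exhibit a polynomial gain from adaptivity. Their bounds limit that gain to $O(1+d/\log(1/\delta))$, which decreases with the confidence. Transductive results separate queries from answers and concern instance-dependent costs (Fiez et al., 2019; Katz-Samuels et al., 2020). In information-based complexity, adaptivity does not help under Gaussian priors (Wasilkowski & Woźniakowski, 1984). For randomized methods, it can help polynomially for a scalar functional on a non-Euclidean ball (Heinrich, 2024) and for uniform approximation on a Euclidean ball (Kunsch & Wnuk, 2024). Krieg et al. (2024) bound the gain in expected error in terms of the number of measurements, mainly when every linear measurement is allowed. To our knowledge, the dependence on decision dimension and confidence for an arbitrary library has not been determined.

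Our upper bounds extract a linear estimator from an arbitrary sequential procedure. They combine the minimax principle (Yao, 1977) with Gaussian priors of bounded trace, which Pathak et al. (2024) used for non-adaptive random designs. The new step extracts an estimator whose failure probability *decreases* with $\log(1/\delta)$ at a constant factor in cost. This saves a logarithm over the usual median argument, and an explicit family shows that nothing more can be saved.

**Contributions.** *(i) The headroom law.* We determine the worst-case headroom up to constants, simultaneously in the decision dimension and the confidence level (Theorem 3.2). The one-shot design attaining it estimates every decision difference, although the sequential procedure only has to return one acceptable answer (Theorem 3.1).

*(ii) Two answers at the same tolerance.* For a single comparison, we remove the loss in tolerance (Theorem 3.3).

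*(iii) The critical tolerance factor is two.* Below two, the dimension and the confidence term multiply (Theorem 4.3). All lower bounds hold for fully observable instances and for sequential procedures with a deterministic budget.

## 2 Setting

**Decisions.** Let $\mathcal V\subset\mathbb R^d$ be a finite set of at least two answers, $\mathcal L=\operatorname{span}(\mathcal V-\mathcal V)$, and $\Theta=\{\theta:\|\theta\|\le S\}$. Define regret and the *decision seminorm* by

$$r_\theta(v)=\max_{u\in\mathcal V}\langle\theta,v-u\rangle,\qquad |\theta|_{\mathcal V}=\max_{u,v\in\mathcal V}\langle\theta,v-u\rangle .$$

The seminorm vanishes exactly on $\mathcal L^\perp$, and

$$r_\theta(v)+r_{-\theta}(v)=|\theta|_{\mathcal V},\qquad |r_\theta(v)-r_{\theta'}(v)|\le|\theta-\theta'|_{\mathcal V}.\tag{1}$$

**Queries.** Query $j\le K$ returns $\langle a_j,\theta\rangle$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. A procedure uses a random seed and its past observations to select queries, stop at a time $\tau$, and return $\hat v$. It is *$(\epsilon,\delta)$-correct* if $\Pr_\theta(\tau<\infty,\ r_\theta(\hat v)\le\epsilon)\ge1-\delta$ on all of $\Theta$. Throughout,

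$$\epsilon>0,\qquad 0<\delta\le1/10,\qquad L=\log(1/\delta).$$

**One-shot designs.** A procedure is *one-shot* if its list of queries depends only on the seed. Its size is the maximal length of that list.

Randomization matters here. Take coordinate queries in $\mathbb R^K$, $\mathcal V=\{0,K^{-1/2}\mathbf 1\}$, $S=1$, $\epsilon=1/2$ and $\sigma^2=1/K$. A uniformly chosen query, multiplied by $\sqrt K$, estimates the decision difference without bias and with variance at most two. Hence $O(L)$ random queries suffice. A fixed list that omits more than $K/4$ coordinates fails at one of the two unit vectors that are constant on those coordinates and zero elsewhere.

**Finite-confidence headroom.** Let $N_{\rm seq}(\epsilon,\delta)$ be the infimum of $\sup_{\theta\in\Theta}\mathbb E_\theta\tau$ over correct procedures. Let $N_{\rm one}(\epsilon,\delta)$ be the least size of a correct one-shot procedure. For $\kappa\ge1$, define $\rho_\kappa(\ell,\delta)$ as the least number such that

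$$N_{\rm one}(\kappa\epsilon,\delta)\le\rho_\kappa(\ell,\delta)\,N_{\rm seq}(\epsilon,\delta)$$

on every instance with $\dim\mathcal L\le\ell$ and $N_{\rm seq}<\infty$. The instance ranges over all $d$, $\mathcal V$, libraries, $S$, $\sigma$ and $\epsilon$. Finally, set

$$\Psi(\ell,\delta)=\frac{\ell+L}{\log(2+L/\ell)}.$$

## 3 Sharp Headroom Theory

### 3.1 The decision controls the value of feedback

**Theorem 3.1 (From a sequential decision to a one-shot estimate).** *For every $\kappa>2$ there is a constant $C_\kappa$ with the following property. Suppose $\dim\mathcal L\le\ell$ and some $(\epsilon,\delta)$-correct procedure has $\sup_\Theta\mathbb E_\theta\tau\le n$. Then there are a one-shot design of size at most $C_\kappa\Psi(\ell,\delta)\,n$ and an estimator $\hat\theta$ such that*

$$\Pr\nolimits_\theta\bigl(|\hat\theta-\theta|_{\mathcal V}\le\kappa\epsilon\bigr)\ge1-\delta\qquad\text{for all }\theta\in\Theta .$$

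By (1), an answer that is optimal at $\hat\theta$ is $(\kappa\epsilon,\delta)$-correct. The library is not assumed to span $\mathcal L$.

**Theorem 3.2 (The headroom law).** *For every $\kappa>2$ there are $c_\kappa,C_\kappa>0$ such that, for all $\ell\ge1$ and $\delta\le1/10$,*

$$c_\kappa\Psi(\ell,\delta)\le\rho_\kappa(\ell,\delta)\le C_\kappa\Psi(\ell,\delta).$$

*The lower bound holds for every $\kappa\ge1$.*

The headroom thus has order $\ell$ while $L\le\ell$, and order $L/\log L$ once $L\ge\ell^2$.

The form of $\Psi$ has a simple source when $L\gg\ell$. A procedure with error $e^{-L}$ can absorb a loss that is exponential in a dimension of order $L$. We use this to treat that many leading nuisance directions of a prior as additional unknowns. Each remaining direction has variance $O(1/L)$, so a linear estimator on $O(n)$ queries fails with probability $O(\ell/L)$. About $L/\log(L/\ell)$ independent copies then restore the confidence level.

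### 3.2 Two answers need no extra tolerance

**Theorem 3.3 (A single comparison).** *There is a universal constant $C$ such that every instance with $|\mathcal V|=2$ satisfies*

$$N_{\rm one}(\epsilon,\delta)\le C\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\,N_{\rm seq}(\epsilon,\delta).$$

*For every $\delta\le1/10$, this order is attained by a two-answer instance.*

The difficulty is that a parameter near the boundary of $\Theta$ leaves little room for a Gaussian perturbation. We perturb inside a Dikin-type ellipsoid (Nesterov & Nemirovskii, 1994) and choose its center by a fixed-point argument. At that center, the margin of the resulting linear test dominates its fluctuation across the ball. Maurey's sampling argument (Pisier, 1981) keeps the number of queries of order $n$.

## 4 The Price of Asking at Once

### 4.1 Measuring the nuisance pays

The family $\mathcal C_{k,m}$ has target coordinates $x_1,\dots,x_k$ and selector coordinates $s_1,\dots,s_k$. Each target $i$ has $B$ *sources*. Source $(i,b)$ carries levels $y_{ib,1},\dots,y_{ib,m}$ and a vector $\zeta_{ib}\in\mathbb R^{\binom D2}$. After rescaling coordinates, $\Theta$ is the unit ball

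$$\|x\|^2+\frac{\|s\|^2+\|y\|^2}{W}+\frac1{k^2B}\sum_{i,b}\|\zeta_{ib}\|^2\le1.\tag{2}$$

Write $y_{ib,0}=x_i$. The library has three kinds of query:

- the selectors $s_i$;
- the *links* $y_{ib,r-1}-y_{ib,r}$, for $1\le r\le m$;
- the *probes* $y_{ib,m}+\sum_{r<r'}\zeta_{ib,rr'}\chi_r\chi_{r'}$, for $\chi\in\{\pm1\}^D$.

These queries span the whole parameter space. Comparing $x_i$ with the last level of a source costs $m$ links. Random probes estimate that level with variance $\|\zeta_{ib}\|^2+\sigma^2$. A sequential learner can estimate this variance before paying for the links.

**Proposition 4.1 (Screening the sources).** *Let $\alpha\in(0,1]$ and $\sigma^2\le\alpha^2\delta/(8km)$. For any set of $j\ge1$ targets, a sequential procedure estimates all of them within $2\alpha$ with probability at least $1-3\delta/4$, uniformly on $\Theta$. On every run it uses at most*

$$jm+C_\alpha k^2L(1+L/j)$$

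*queries, where $C_\alpha$ depends only on $\alpha$.*

The procedure combines allocation according to estimated variances, in the spirit of Neyman (1934), with sequential thresholding (Malloy & Nowak, 2014). A one-shot design must instead pay for enough sources that they are unlikely all to be noisy.

**Proposition 4.2 (One-shot cost).** *Fix $k$, $m$, $\delta$, $a\in(0,1)$ and $q\in(0,1]$. Let $\Theta_i^\pm=\{\theta\in\Theta:x=\pm ae_i,\ s=-3e_i\}$. There are $D,B,W$ such that the following holds for every $\sigma>0$. If a one-shot design admits, for every $i$, a test between $\Theta_i^+$ and $\Theta_i^-$ with worst-case error at most $\delta$, then its size is at least*

$$N_0=\frac{kL}{11}\left(\frac{\log(1/q)}m+\frac{4q}{(1-a^2)k^2}\right)^{-1}.\tag{3}$$

These propositions give the lower bound in Theorem 3.2. Both hold uniformly as $\sigma\downarrow0$, whereas characteristic times are proportional to $\sigma^2$. The separation therefore comes from a cost that characteristic times do not measure.

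### 4.2 The factor two is necessary

**Theorem 4.3 (Below two, the costs multiply).** *For every $\kappa\in[1,2)$ there is $c_\kappa>0$ such that, for all $\ell\ge1$ and $\delta\le1/10$,*

$$\rho_\kappa(\ell,\delta)\ge c_\kappa\,\frac{\ell L}{\log L}.$$

At $\delta=e^{-\ell}$, the headroom has order $\ell$ for every $\kappa>2$ and at least order $\ell^2/\log\ell$ for every $\kappa<2$. In the construction, the selectors reveal which target matters. Resolving that target guarantees regret about one, while guessing its sign risks regret about two. Below the factor two, a one-shot design must prepare for every target.

## 5 Conclusion

On a Euclidean parameter ball, the decision dimension and the confidence level determine the worst-case value of feedback, once the tolerance may be slightly more than doubled. Observable nuisance coordinates leave every regret unchanged, yet they make feedback worth a factor $\log(1/\delta)/\log\log(1/\delta)$ for a single comparison.

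The comparison is between minimax costs, and our upper bounds prove the existence of designs without an efficient way to compute them. Two questions remain open: the exact order for $1\le\kappa\le2$ with more than two answers, and the exact order when the query sequence is fixed but the stopping time may depend on the data.

## A Proofs

### A.1 Setting and auxiliary results

Rescale so that $S=1$. We use two standard bounds (Boucheron et al., 2013). If $\xi\sim N(0,\Sigma)$, then

$$\Pr\Bigl(\|\xi\|>\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\Lambda\|\Sigma\|_{\rm op}}\Bigr)\le e^{-\Lambda}.\tag{4}$$

If $Z$ counts how many of $G$ independent events occur, each of probability at most $q$, then

$$\Pr(Z\ge\eta G)\le(eq/\eta)^{\eta G},\qquad\Pr(Z\ge G/2)\le(4q)^{G/2}.\tag{5}$$

**The repeated procedure.** Take an $(\epsilon,\delta)$-correct procedure with $\sup_\Theta\mathbb E_\theta\tau\le n$. Run it $R$ times independently and return the list of answers. Set

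$$\Lambda=RL/6,\qquad n_1=4Rn.$$

Call the list *bad at $\theta$* if at least half its entries have regret above $\epsilon$ at $\theta$. Call a transcript *short* if all runs have stopped after at most $n_1$ queries in total. For $\theta\in\Theta$, (5) and Markov's inequality give

$$\Pr\nolimits_\theta(\text{bad at }\theta)\le(4\delta)^{R/2}\le e^{-\Lambda},\qquad\Pr\nolimits_\theta(\text{short})\ge3/4.\tag{6}$$

For a list $T$ of queries, let $A_T$ be the matrix with those rows. Given a covariance $\Sigma$, put

$$C_T=A_T\Sigma A_T^\top+\sigma^2I,\qquad J_T=A_T^\top C_T^{-1}A_T .$$

**Lemma A.1 (Gaussian transcripts).** *There is a measure $\mu$ on short transcripts $\omega=(\text{seed},T,Y)$ with the following property. For every $z\in\mathbb R^d$, if $\theta\sim N(z,\Sigma)$, the law of the transcript restricted to short transcripts has $\mu$-density $f_z(\omega)$ equal to the $N(A_Tz,C_T)$ density at $Y$. In particular, $\int f_z\,d\mu\le1$.*

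*Proof.* Take the product of the seed law, counting measure on $T$, and Lebesgue measure on $Y$. Restrict it to triples for which the procedure, given this seed and the observations $Y$, asks $T$ and then stops. Given $\theta$, the density is that of $N(A_T\theta,\sigma^2I)$ at $Y$. Now integrate over $\theta$. ∎

**Lemma A.2 (Minimax).** *Let $\mathcal R$ be a family of continuous functions on a compact metric space, and let $q>0$. Suppose every probability measure $\pi$ has some $\varphi\in\mathcal R$ with $\int\varphi\,d\pi\le q$. Then a finite convex combination of members of $\mathcal R$ is below $2q$ everywhere.*

*Proof.* Otherwise $\operatorname{conv}\mathcal R$ is disjoint from the open convex set $\{\varphi:\max\varphi<2q\}$. By the Hahn–Banach and Riesz theorems, a nonzero signed measure separates them. It is nonnegative, because the open set is closed under decreasing a function. After normalization, it gives every member of $\mathcal R$ an integral of at least $2q$, a contradiction. ∎

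### A.2 Proof of Theorem 3.1

For $\eta\in(0,1/10]$, write

$$\epsilon_1=\frac{2\epsilon}{1-3\eta},\qquad\epsilon_2=\frac{\epsilon_1}{1-3\eta},\qquad\epsilon_3=(1+\eta)\epsilon_2 .$$

Fix $\eta$, depending only on $\kappa$, so that $(1+3\eta)\epsilon_3\le\kappa\epsilon$. Take

$$R=\bigl\lceil13000\,\eta^{-6}\max(1,\ell/L)\bigr\rceil,\qquad\lambda=\Lambda/2 .$$

Then $\Lambda\ge2100\,\eta^{-6}\max(\ell,L)$.

**Lemma A.3 (Extracting one design).** *Let $U\supseteq\mathcal L$ be a subspace of dimension $k<\eta\Lambda/12$. Let $\xi\sim N(0,\Sigma)$ take values in $\mathcal L^\perp$ and satisfy $\Pr(\|\xi\|>\eta)\le e^{-\Lambda}$. Then some list $T$ with $|T|\le n_1$ satisfies*

$$|h|_{\mathcal V}^2\le\epsilon_2^2\bigl(\|h\|^2+h^\top J_Th/\lambda\bigr)\qquad\text{for all }h\in U.\tag{7}$$

*Proof.* Suppose not. After rescaling, every such list $T$ has a vector $h_T\in U$ with

$$|h_T|_{\mathcal V}=\epsilon_1,\qquad\|h_T\|\le1-3\eta,\qquad h_T^\top J_Th_T\le\lambda .$$

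Let $\mathcal D=\{z\in U:\|z\|\le1,\ |z|_{\mathcal V}\le\epsilon_1\}$, so that $h_T\in\mathcal D$. Normalize Lebesgue measure on $U$ to give $\eta\mathcal D$ volume one, and set

$$Q(dz,d\omega)=\mathbf 1_{\eta\mathcal D}(z)\,f_z(\omega)\,dz\,\mu(d\omega).$$

By (6), $Q$ has mass at least $3/4-e^{-\Lambda}\ge1/2$.

*Step 1: both shifts keep a substantial likelihood.* Write $h=h_T$, where $T$ is the list in $\omega$, and $u=\langle A_Th,\,C_T^{-1}(Y-A_Tz)\rangle$. Then

$$f_{z+th}=f_z\exp\bigl(tu-t^2h^\top J_Th/2\bigr).\tag{8}$$

Hence $f_ze^{\eta|u|}\le e^{\eta^2\lambda/2}(f_{z+\eta h}+f_{z-\eta h})$. Integrate over $z$ first, with $\omega$, and therefore $h$, fixed. Since $z\pm\eta h\in2\eta\mathcal D$,

$$\int e^{\eta|u|}\,dQ\le2e^{\eta^2\lambda/2}\int_{2\eta\mathcal D}\int f_z\,d\mu\,dz\le2^{k+1}e^{\eta^2\lambda/2}.$$

By Markov's inequality, the set $\{|u|\le(k+3)/\eta+\lambda/2\}$ has $Q$-mass at least $1/4$. Applying (8) with $t=\pm1$ gives

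$$\int_{\eta\mathcal D}\int\min(f_{z+h},f_{z-h})\,d\mu\,dz\ge\tfrac14e^{-(k+3)/\eta-\lambda}.\tag{9}$$

*Step 2: the procedure fails at one of them.* For $z\in\eta\mathcal D$ and every $v$, (1) gives

$$r_{z+h}(v)+r_{z-h}(v)\ge(1-2\eta)\epsilon_1>2\epsilon .$$

The returned list is therefore bad at $z+h$ or at $z-h$. Both points lie in $\mathcal D'=\{z'\in2\mathcal D:\|z'\|\le1-2\eta\}$, whose volume is at most $(2/\eta)^k$.

For fixed $z'\in\mathcal D'$, adding $\xi$ changes no regret, and $z'+\xi$ leaves $\Theta$ with probability at most $e^{-\Lambda}$. Thus (6) gives $\int f_{z'}\mathbf 1\{\text{bad at }z'\}\,d\mu\le2e^{-\Lambda}$. Changing variables for fixed $\omega$ again, the left side of (9) is at most

$$2\int_{\mathcal D'}\int f_{z'}\mathbf 1\{\text{bad at }z'\}\,d\mu\,dz'\le4(2/\eta)^ke^{-\Lambda}.$$

Together with (9), this yields

$$\Lambda/2\le(k+3)/\eta+k\log(2/\eta)+\log16\le6k/\eta,$$

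which contradicts $k<\eta\Lambda/12$. ∎

**A linear estimator for each prior.** Let $\pi$ be a prior on $\Theta$. Let $M$ be the second-moment matrix of the projection of $\theta$ onto $\mathcal L^\perp$, and put $k_0=\eta\Lambda/24\ge\ell$. Since $\operatorname{tr}M\le1$, fewer than $k_0$ eigenvalues of $M$ exceed $1/k_0$. Let $U$ be spanned by $\mathcal L$ and the corresponding eigenvectors. Then $\dim U<\eta\Lambda/12$.

Write $\theta=z+\theta^0$ with $z\in U$ and $\theta^0\perp U$. The second-moment matrix $M_0$ of $\theta^0$ has trace at most one and operator norm at most $1/k_0$. Take $\Sigma=\gamma M_0$ with $\gamma=\eta^3/64$. Since $\sqrt\gamma\,(1+\sqrt{48/\eta})\le\eta$, (4) verifies the hypothesis of Lemma A.3. Let $T$ be the resulting list.

Let $P$ be the orthogonal projection onto $U$. On $U$, define $J=PJ_TP$ and $\Omega=I+J/\lambda$. Then (7) reads $|h|_{\mathcal V}\le\epsilon_2\|h\|_\Omega$. Query $T$ and set

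$$\hat\theta=(J+\lambda I)^{-1}PA_T^\top C_T^{-1}Y .$$

With $e=Y-A_Tz$, we have

$$\hat\theta-z=-\Omega^{-1}z+F,\qquad F=(J+\lambda I)^{-1}PA_T^\top C_T^{-1}e .$$

The first term has $\Omega$-norm at most $\|z\|\le1$. Under $\pi$, $\mathbb E\,ee^\top=A_TM_0A_T^\top+\sigma^2I\preceq C_T/\gamma$. Therefore

$$\mathbb E\,FF^\top\preceq\gamma^{-1}(J+\lambda I)^{-1}J(J+\lambda I)^{-1}\preceq(\gamma\lambda)^{-1}\Omega^{-1}.$$

Let $\Pi$ be the $\Omega$-orthogonal projection on $U$ with kernel $U\cap\mathcal L^\perp$. It has rank at most $\ell$, and $|F|_{\mathcal V}=|\Pi F|_{\mathcal V}$. Since also $|\theta^0|_{\mathcal V}=0$,

$$|\hat\theta-\theta|_{\mathcal V}\le\epsilon_2\bigl(1+\|\Pi F\|_\Omega\bigr),\qquad\mathbb E\|\Pi F\|_\Omega^2\le\frac{\ell}{\gamma\lambda}=\frac{128\,\ell}{\eta^3\Lambda}.\tag{10}$$

**Removing the prior.** Consider the loss $\min\{1,\ \eta^{-2}(|\hat\theta-\theta|_{\mathcal V}/\epsilon_2-1)_+^2\}$. The risk of any linear estimator is continuous in $\theta$. By (10) and Lemma A.2, there is a randomized linear estimator on at most $n_1$ queries such that, for every $\theta\in\Theta$,

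$$\Pr\nolimits_\theta\bigl(|\hat\theta-\theta|_{\mathcal V}>\epsilon_3\bigr)\le q:=\frac{256\,\ell}{\eta^5\Lambda}.$$

Our choice of $R$ gives

$$\frac{eq}\eta\le\frac{\ell}{3\max(\ell,L)}\le\frac1{2+L/\ell}.$$

**Assembly.** Take $G=\lceil L/(\eta\log(2+L/\ell))\rceil$ independent copies. By (5), with probability at least $1-\delta$, fewer than $\eta G$ of them have error above $\epsilon_3$. Work on this event.

Choose at least $(1-\eta)G$ copies whose pairwise seminorm distances are at most $2\epsilon_3$, and return their mean. Such a set exists, because the accurate copies form one. Any such set contains an accurate copy, so each of its members has error at most $3\epsilon_3$. The error of the mean is therefore at most

$$\epsilon_3\Bigl(1+\frac{2\eta}{1-\eta}\Bigr)\le(1+3\eta)\epsilon_3\le\kappa\epsilon .$$

Since $\log(2+L/\ell)\le L$, the size $4RGn$ is at most $C_\kappa\Psi(\ell,\delta)\,n$. This proves Theorem 3.1 and the upper bound in Theorem 3.2. ∎

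### A.3 Proof of the upper bound in Theorem 3.3

Rescale so that the difference $g$ of the two answers has norm one. The task is to report the sign of $\langle g,\theta\rangle$ whenever $|\langle g,\theta\rangle|>\epsilon$. No query is needed if $\epsilon\ge1$, so assume $\epsilon<1$. Let $\mathbb B$ be the closed unit ball of $g^\perp$, and set

$$\theta_x=\epsilon g+\sqrt{1-\epsilon^2}\,x,\qquad x\in\mathbb B .$$

Use the repeated procedure with $R=193$, so that $\Lambda\ge32L$. Let $E$ be the set of short transcripts on which the majority reports a positive sign. The probability $\Pr_\theta(E)$ is continuous in $\theta$, because $E$ involves a bounded number of Gaussian observations. Approaching $\theta_x$ along the segment from $g$, (6) gives

$$\Pr\nolimits_{\theta_x}(E)\ge3/4-e^{-\Lambda},\qquad\Pr\nolimits_{-\theta_x}(E)\le e^{-\Lambda}.\tag{11}$$

**Local coordinates.** For $p$ in the interior of $\mathbb B$, define

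$$\Delta=1-\|p\|^2,\qquad H_p=\frac I\Delta+\frac{pp^\top}{\Delta^2},\qquad\phi_p(x)=1-\frac{\langle p,x-p\rangle}\Delta .$$

If $\|H_p^{1/2}h\|\le1/3$, then $\|p+h\|^2\le\|p\|^2+2\Delta/3+\Delta/9<1$.

For $x\in\mathbb B$ we have $\phi_p(x)\ge(1-\|p\|)/\Delta\ge1/2$. Moreover, $\|x-p\|^2\le\Delta-2\langle p,x-p\rangle$, which gives $\|H_p^{1/2}(x-p)\|^2\le\phi_p(x)^2$. Hence the vector

$$\psi_p(x)=H_p^{1/2}(x-p)/\phi_p(x)$$

has norm at most one.

Fix a prior $\pi$ on $\mathbb B$, and set

$$M_p=\int\psi_p\psi_p^\top\,d\pi,\qquad\Gamma_p=M_p(I+\Lambda M_p)^{-1},\qquad\Sigma_p=H_p^{-1/2}\Gamma_pH_p^{-1/2}.$$

These matrices are continuous in $p$. Also $\operatorname{tr}\Gamma_p\le1$ and $\|\Gamma_p\|_{\rm op}\le1/\Lambda$.

**Step 1: a statistic at each center.** Let $\xi\sim N(0,\Sigma_p/64)$. By (4), $\|H_p^{1/2}\xi\|\le(1+\sqrt2)/8<1/3$ with probability at least $1-e^{-\Lambda}$, and then $p+\xi\in\mathbb B$.

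Apply Lemma A.1 with $\Sigma=(1-\epsilon^2)\Sigma_p/64$. By (11),

$$\int_Ef_{\theta_p}\,d\mu\ge1/2,\qquad\int_Ef_{-\theta_p}\,d\mu\le2e^{-\Lambda}.$$

Write $\iota_T=\theta_p^\top J_T\theta_p$. Completing the square gives $f_{\theta_p}^2/f_{-\theta_p}=e^{4\iota_T}f_{3\theta_p}$. Cauchy–Schwarz now yields

$$1/4\le2e^{-\Lambda}\max_{|T|\le n_1}e^{4\iota_T}.$$

Thus some list has $\iota_T\ge\Lambda/5$.

Under $\theta_x$, a linear statistic $\langle w,Y\rangle$ has a mean that is affine in $x$. Call its gradient $b\in g^\perp$ the *slope*. Let $\mathcal W(p)$ be the set of pairs $(T,w)$ with $|T|\le n_1$, with mean one at $x=p$, and with

$$b^\top\Sigma_pb+\sigma^2\|w\|^2\le320/\Lambda .\tag{12}$$

This set is nonempty. Indeed, for the list just found, $w=C_T^{-1}A_T\theta_p/\iota_T$ has mean one at $p$ and satisfies

$$b^\top\Sigma_pb/64+\sigma^2\|w\|^2=w^\top C_Tw=1/\iota_T\le5/\Lambda .$$

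**Step 2: choosing the center.** By (12), all slopes lie in one closed ball $\mathbb B'\subset g^\perp$ that does not depend on $p$. The map $p\mapsto-p/(1-\|p\|^2)$ is a homeomorphism from the interior of $\mathbb B$ onto $g^\perp$. Denote its inverse by $p(\cdot)$.

Send $b\in\mathbb B'$ to the convex hull of the slopes of $\mathcal W(p(b))$. This correspondence has nonempty compact convex values in $\mathbb B'$. Its graph is closed by Carathéodory's theorem, because there are finitely many lists, the weights are bounded, and the constraints are continuous.

Kakutani's fixed-point theorem therefore gives a center $p$ and a finitely supported law on $\mathcal W(p)$ whose mean slope is $b_0=-p/\Delta$. This is the gradient of $\phi_p$.

**Step 3: a small linear test.** Draw $2560$ independent statistics from this law, evaluate each on fresh observations, and average them. Let $b$ be the slope of the average $X$, and let $v$ be its noise variance. By (12), the expectation of $(b-b_0)^\top\Sigma_p(b-b_0)+v$ over the draws is at most $1/(8\Lambda)$. Fix draws that satisfy this bound.

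Put $c=H_p^{-1/2}(b-b_0)$. Then $c^\top\Gamma_pc+v\le1/(8\Lambda)$, and under $\theta_x$,

$$\frac X{\phi_p(x)}=1+\langle c,\psi_p(x)\rangle+\frac Z{\phi_p(x)},\qquad Z\sim N(0,v).$$

Split $c=c_1+c_2$ along the eigenspaces of $M_p$ with eigenvalue above $1/\Lambda$ and at most $1/\Lambda$, respectively. On the first, $\Gamma_p\succeq I/(2\Lambda)$, so $\|c_1\|\le1/2$. On the second, $\Gamma_p\succeq M_p/2$. Hence, for $x\sim\pi$,

$$\mathbb E\Bigl(\langle c_2,\psi_p(x)\rangle+\frac Z{\phi_p(x)}\Bigr)^2\le2c^\top\Gamma_pc+4v\le\frac1{2\Lambda}.$$

Since $|\langle c_1,\psi_p(x)\rangle|\le1/2$, Markov's inequality gives $\Pr(X\le0)\le2/\Lambda$.

**Assembly.** These statistics have positive noise variance, so their error probabilities are continuous in $x$. Lemma A.2 gives a random linear statistic on at most $2560\,n_1$ queries with $\Pr_{\theta_x}(X\le0)\le4/\Lambda$ for every $x\in\mathbb B$.

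Every $\theta\in\Theta$ with $\langle g,\theta\rangle>\epsilon$ equals $t\theta_x$ for some $t>1$ and $x\in\mathbb B$. This scaling at most doubles the error of a fixed linear statistic: either its mean is nonnegative and the error does not increase, or the error already exceeds $1/2$. Negative values of $\langle g,\theta\rangle$ are symmetric.

The sign of $X$ is thus wrong with probability at most $8/\Lambda\le1/(4L)$. By (5), a majority of $\lceil2L/\log L\rceil$ copies errs with probability at most $\delta$. The total size is $O(nL/\log L)$. ∎

### A.4 Proof of Proposition 4.1

Set $Q=k^2/j\ge j$ and $\mu_i=B^{-1}\sum_b\|\zeta_{ib}\|^2$. By (2), $\sum_i\mu_i\le k^2$. The procedure has three stages, and six failure events of probability at most $\delta/8$ each. It halts with an arbitrary output if it would exceed a stated cap or budget.

**Stage 1: choosing sources.** A probe with uniform $\chi$ has mean $y_{ib,m}$ and variance $v_{ib}=\|\zeta_{ib}\|^2+\sigma^2$. Bonami's lemma states that $\mathbb E\varphi^4\le81(\mathbb E\varphi^2)^2$ for a polynomial $\varphi$ of degree two in independent uniform signs (O'Donnell, 2014, Chapter 9). The fourth central moment of a probe is therefore at most $81v_{ib}^2$.

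Apply median-of-means to the half squared differences of independent pairs of probes. By Chebyshev's inequality and (5), $O(\log(1/\delta'))$ probes give $\hat v\in[v_{ib}/2,\,2v_{ib}]$ with probability at least $1-\delta'$.

Process the targets in turn. At trial $t$ for target $i$, draw a uniform source, estimate its variance, and accept it if $\hat v\le tQ$. Put $t_1=\lceil4j+16L\rceil$, cap the total number of trials at $t_\star=8j+t_1$, and use $\delta'=\delta/(8t_\star)$. All variance estimates are accurate except with probability $\delta/8$.

Call a trial *early* if $t<4(\mu_i+1)/Q$, and *late* otherwise. There are at most $4(k^2+j)/Q\le8j$ early trials. Given the past, a late trial draws a source with $v_{ib}\le2(\mu_i+1)$ with probability at least $1/2$. Such a source is accepted if its estimate is accurate. By Hoeffding's inequality, the probability that $t_1$ late trials include fewer than $j$ such draws is at most $e^{-t_1/8}\le\delta/8$.

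If target $i$ accepts at trial $t$, its source has variance at most $\bar v_i=2tQ$. These known bounds satisfy

$$\sum_i\bar v_i\le V:=2Qt_\star=O\bigl(k^2(1+L/j)\bigr).$$

The stage uses $O(t_\star(L+\log t_\star))=O(VL)$ queries.

**Stage 2: connecting them.** Query the $m$ links of each accepted source. Adding their sum to fresh probes gives, conditionally, independent samples with some mean $x_i'$ and variance at most $\bar v_i$. Since $\mathbb E\sum_i(x_i'-x_i)^2=jm\sigma^2\le\alpha^2\delta/8$, we have $\sum_i(x'_i-x_i)^2\le\alpha^2$ except with probability $\delta/8$. In that case $\|x'\|\le2$.

**Stage 3: estimating the targets.** A *batch* for target $i$ averages $\lceil1600\,\bar v_i/\alpha^2\rceil$ samples. It lies within $\alpha/4$ of $x_i'$ with probability at least $0.99$. Start a walk at zero. Move it up by one when a batch has absolute value above $\alpha/2$, and down by one otherwise. Set

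$$h=\Bigl\lceil\log\frac{32}{\alpha^2\delta}\Bigr\rceil,\qquad H_i=\Bigl\lceil\log\frac{8V}{\bar v_i\delta}\Bigr\rceil .$$

If the walk reaches $-h$ within $H_i$ batches, stop and report zero. Otherwise report the median of the $H_i$ batches.

At most $4/\alpha^2$ targets have $|x_i'|>\alpha$. By gambler's ruin, each of them reaches $-h$ with probability at most $99^{-h}$, for a total of at most $\delta/8$. By (5), some median errs by more than $\alpha/4$ with probability at most $\sum_i5^{-H_i}\le\delta/8$. Outside these events, every report is within $\alpha$ of $x_i'$, and so within $2\alpha$ of $x_i$.

Let $\tau_i$ be the number of batches used for target $i$. The stage costs $O_\alpha(\sum_i\bar v_i\tau_i)$ queries. At most $64/\alpha^2$ targets have $|x_i'|>\alpha/4$, and each contributes at most $\bar v_iH_i=O(VL)$.

For any other target, the walk $w_t$ moves up with probability at most $0.01$. Since $0.01e^2+0.99e^{-2}<e^{-1}$, the process $e^{2w_t+t}$ is a supermartingale. Hence $\mathbb Ee^{\tau_i}\le e^{2h}$. The weights $\bar v_i/V$ sum to at most one, so convexity gives

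$$\mathbb E\exp\Bigl(\sum_i\bar v_i\tau_i/V\Bigr)\le e^{2h},$$

where the sum runs over these targets. Their total contribution is therefore at most $V(2h+\log(8/\delta))$ except with probability $\delta/8$.

Outside the six failure events, the procedure uses at most $jm+O_\alpha(VL)$ queries. We take this as its budget. ∎

### A.5 Proof of Proposition 4.2

Take $D\ge\max(2,2N_0)$, and suppose the design has size $N<N_0$. Let $N_i$ count its link and probe queries for target $i$. Fix $i$ with $\mathbb EN_i\le N/k$.

**The priors.** Put $\beta=1-a^2$ and $\nu=\beta k^2/q$. Set $x=\pm ae_i$ and $s=-3e_i$, and draw $y\sim N(0,\nu I)$. Independently, make each source of target $i$ *noisy* with probability $q$. Draw $\zeta_{ib}\sim N(0,\nu D^{-2}I)$ for the noisy sources, and set every other $\zeta$ to zero.

The last term of (2) is an average of $B$ independent, identically distributed variables with mean at most $\beta/2$. Choose $B$ large, and then $W$ large. Both priors then lie in $\Theta$ with probability at least $1-\delta$, so the average error of the assumed test is at most $2\delta$.

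Call a source of target $i$ *complete* if all its links are queried. There are at most $N_i/m$ complete sources. The design is independent of the parameter, so given the seed they are all noisy with probability at least $q^{N_i/m}$. Condition on the seed and on a noisy set with this property. The observations then have law $N(\mu_0\pm\mu_1,C)$ under the two priors, with a common covariance $C$.

**The information.** We claim that

$$\mu_1^\top C^{-1}\mu_1\le4N_i/\nu .\tag{13}$$

Fix weights $w$, and write $F[\cdot]$ for the coefficients of the functional $\theta\mapsto\langle w,A_T\theta\rangle$. Then $\langle w,\mu_1\rangle=aF[x_i]$. Let $\mathcal Z$ be the set of levels joined to $x_i$ by queried links. For a complete source $b$, let $n_b$ be its number of probe queries and $W_b$ their total weight.

Raising $x_i$ and every level in $\mathcal Z$ by one raises the probes of complete sources by one. It changes no other query in the design. Hence

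$$F[x_i]=\sum_{b\text{ complete}}W_b-\sum_{y\in\mathcal Z}F[y].\tag{14}$$

We bound $W_b$ by the trace–rank inequality, as in the integration lower bounds of Vybíral (2020). For $n_b\ge1$, let $X=\sum_tw_t\chi_t\chi_t^\top$, summed over the probes of source $b$. This matrix has rank at most $n_b$ and constant diagonal $W_b$, so $\|X\|_F^2\ge D^2W_b^2/n_b$. Since $n_b\le D/2$, removing the diagonal gives

$$\sum_{r<r'}X_{rr'}^2\ge\frac{D^2W_b^2}{4n_b}.$$

The entries $X_{rr'}$ are the coefficients of $\zeta_{ib}$. Consequently,

$$w^\top Cw\ge\nu\sum_{y\in\mathcal Z}F[y]^2+\nu\sum_{b\text{ complete},\ n_b\ge1}\frac{W_b^2}{4n_b}.$$

Cauchy–Schwarz in (14), together with $|\mathcal Z|+4\sum_bn_b\le4N_i$, gives $F[x_i]^2\le(4N_i/\nu)\,w^\top Cw$. Since $w$ was arbitrary, (13) follows.

**The error.** The Bayes error between the two conditional laws is $1-\Phi(t)$, where $t^2=\mu_1^\top C^{-1}\mu_1$ and $\Phi$ is the standard normal distribution function. Using $1-\Phi(t)\ge e^{-t^2}/4$ and then Jensen's inequality,

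$$2\delta\ge\tfrac14\,\mathbb E\bigl[q^{N_i/m}e^{-4N_i/\nu}\bigr]\ge\tfrac14\exp\Bigl(-\frac Nk\Bigl(\frac{\log(1/q)}m+\frac4\nu\Bigr)\Bigr).$$

For $\delta\le1/10$ we have $\log(1/(8\delta))\ge L/11$. Thus $N\ge N_0$, a contradiction. ∎

### A.6 Proofs of the lower bounds

**Theorems 3.2 and 3.3.** Fix $\kappa\ge1$. Use $\mathcal C_{k,m}$ with

$$k=\ell,\qquad m=\lceil L(k+L)\rceil,\qquad\alpha=\frac1{12\kappa},\qquad\epsilon=4\alpha,$$

and with $\sigma$ as in Proposition 4.1. The answers have losses $0,x_1,\dots,x_k$, so $\dim\mathcal L=\ell$. Proposition 4.1 with $j=k$, followed by the plug-in answer, is $(\epsilon,\delta)$-correct with budget $n=O_\kappa(kL(k+L))$.

Take $a=1/2$. At tolerance $\kappa\epsilon=1/3$, the answer with loss $x_i$ is the only correct one on $\Theta_i^-$, and it is incorrect on $\Theta_i^+$. Proposition 4.2 therefore applies to every correct one-shot procedure, and

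$$\frac{N_{\rm one}(\kappa\epsilon,\delta)}n\ge c_\kappa\left(\frac{\log(1/q)}L+\frac{q(k+L)}{k^2}\right)^{-1}.$$

Choose $q=\min(1,k^2/L^2)$. If $k\ge L$, the right side is at least $c_\kappa k/2$. If $k<L$, it is at least $c_\kappa L/(2+2\log(L/k))$. In both cases it is at least a constant multiple of $\Psi(\ell,\delta)$.

For $\ell=1$ the instance has two answers, and $\Psi(1,\delta)$ has order $L/\log L$. This proves the sharpness claim in Theorem 3.3. ∎

**Theorem 4.3.** Use $\mathcal C_{k,m}$ with $k=\lceil\ell/2\rceil$ and $m=\lceil k^2L^2\rceil$. The $2k$ answers have losses $s_i\pm x_i$, so $\dim\mathcal L=2k-1\le\ell$. Choose $\alpha$ and $a$, depending only on $\kappa$, such that

$$\epsilon=1+4\alpha,\qquad\kappa\epsilon<2a<2,$$

and take $\sigma$ as in Proposition 4.1.

The sequential procedure first queries each selector once. By Markov's inequality, all these observations are within $\alpha$ of their means except with probability $\delta/8$. It selects the index $i$ with the smallest observation and applies Proposition 4.1 to that target alone. It then returns the answer $s_i\pm x_i$ whose sign is opposite to that of the estimate.

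With probability at least $1-\delta$, the loss of this answer is at most $\min_{i'}s_{i'}+4\alpha$. Every answer has loss at least $\min_{i'}s_{i'}-1$. The procedure is therefore $(\epsilon,\delta)$-correct, with budget $n=O_\kappa(k^2L^2)$.

On $\Theta_i^\pm$, the only $\kappa\epsilon$-correct answer is the one with loss $s_i\mp x_i$. Proposition 4.2 with $q=L^{-2}$ gives

$$N_{\rm one}(\kappa\epsilon,\delta)\ge c_\kappa\,\frac{k^3L^3}{\log L}.$$

Dividing by $n$ proves the theorem. ∎
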